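# Stochastic Optimization with Controllable Biased Oracles at the Cost of the Average Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex composite optimization with a stochastic gradient oracle whose bias is reduced by raising a control parameter $\eta$, at a price of $\eta$ per sample. Given a uniform bound $h_b(\eta)$ on the bias, Liu and Davanloo Tajbakhsh find an $\epsilon$-stationary point at total cost $\mathcal O(h_b^{-1}(\epsilon)\epsilon^{-3})$. We replace the worst-case factor $h_b^{-1}(\epsilon)$ by the average, over the values of the objective, of the control parameter actually needed at each value. The algorithm is not told where the bias is large, and it uses neither function values nor an unbiased oracle. It descends with cheap oracles, audits the path with more expensive ones, and rewinds when an audit fails. A lower bound for all randomized algorithms matches this cost up to logarithmic factors, even if the location of the bias is disclosed. The saving can reach a factor of order $\epsilon^{-1}$. For real-analytic objectives with bounded sublevel sets and $h_b(\eta)=\eta^{-1/2}$, the bound improves from $\mathcal O(\epsilon^{-5})$ to $\tilde{\mathcal O}(\epsilon^{-4})$.

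## 1 Introduction

Gradient estimates obtained by truncating a simulation or subsampling an inner expectation are biased, and reducing the bias takes computation. Complexity analyses usually describe this trade-off by one bound that holds at every point. The actual bias may vary greatly over the domain, in a way the user does not know.

We consider the problem
$$\min_{x\in\mathbb R^d}\ \Psi(x)\triangleq f(x)+r(x),\tag{1}$$
where $f$ is smooth and possibly nonconvex, and $r$ is proper, closed and convex. The gradient of $f$ is observed through an oracle $\nabla f^\eta_\xi(x)$ with a random sample $\xi$ and a bias-control parameter $\eta\in\mathbb N_+$. Following Liu and Davanloo Tajbakhsh [12], the *sample complexity* is the number of oracle evaluations, and the *$\eta B$-complexity* is the sum of their control parameters.

The main result of [12] assumes a known bound $h_b(\eta)$ on the bias and an average-smooth oracle. It gives sample complexity $\mathcal O(\epsilon^{-3})$ and $\eta B$-complexity $\mathcal O(h_b^{-1}(\epsilon)\epsilon^{-3})$. The algorithms of [12] vary $\eta$, but the guarantee charges every sample for the largest parameter that might be needed anywhere.

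We show that it suffices to pay for the average parameter. The difficulty is that an inadequate $\eta$ gives no warning. The oracle may report steady descent along a path on which $\Psi$ does not decrease, and a more expensive oracle used to check that path may be wrong too.

### 1.1 Motivating examples

**Example 1 (Composition optimization).** Suppose the inner function of a composition is estimated from $\eta$ samples. The proof of [12, Lemma 1.1] bounds the bias at $x$ by a constant times $\sigma_g(x)\eta^{-1/2}$, where $\sigma_g^2(x)$ is the inner variance at $x$. A uniform bound replaces $\sigma_g(x)$ by its supremum.

**Example 2 (Markov decision process).** Suppose trajectories are truncated at time $\eta$, and rewards vanish after an episode terminates. Truncation does not affect an episode that has already ended. The bound of [12, Lemma 1.2] can therefore be multiplied by the probability of surviving past time $\eta$. This probability depends on the policy and on the unknown dynamics.

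### 1.2 Related works

#### 1.2.1 Unbiased oracles and uncontrollable bias

For unbiased oracles, the optimal sample complexity is of order $\epsilon^{-4}$ under bounded variance and $\epsilon^{-3}$ under average smoothness [2, 5]. Ajalloeian and Stich [1] analyze SGD with a fixed absolute and relative bias. Shyam and Bullins [16] prove lower bounds for zero-respecting methods under a fixed bias bound. Our lower bound uses the chain and random rotation techniques of [4] and the Bernoulli masking of [2]. Its new feature is that the bias of each link is confined to a prescribed range of objective values.

#### 1.2.2 Controllable bias

The closest work is [12]. Hu, Chen and He [10] and Hu, Wang, Chen and He [11] reduce the cost by multilevel Monte Carlo. They require a uniform bias bound and coupled oracles whose differences have decaying variance. We assume no such coupling, so their results and ours are not comparable.

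Gupta and Li [9] study strongly convex problems with oracles of unknown bias. They certify progress with occasional trusted gradients and permanently discard an oracle that fails. Our setting is nonconvex, and an oracle that fails in one region must be used again in the next.

Several of our tools have precedents. Checking cheap models recursively against finer ones is the principle of multilevel trust-region methods [8]. Rewinding under a hierarchy of increasingly reliable checks comes from interactive coding [15]. Our gradient tracker is a binary-tree form [3] of recursive variance reduction [5]. The allocation of samples in an audit follows Levin's work-investment strategy from property testing; see [7].

### 1.3 Contributions

Let $\eta_{\rm av}$ be the average required control parameter (Definition 2), and let $\bar L$ be the average smoothness constant.

**Table 1.** Complexities of finding an $\epsilon$-stationary point.

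| Result | Average smoothness | Sample complexity | $\eta B$-complexity |
|---|---|---|---|
| AB-SG, ProxAB-SG [12] | no | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(h_b^{-1}(\epsilon)\epsilon^{-4})$ |
| Theorem 1, $\bar L=\infty$ | no | $\tilde{\mathcal O}(\epsilon^{-4})$ | $\tilde{\mathcal O}(\eta_{\rm av}\epsilon^{-4})$ |
| AB-VSG, MProxB-VSG [12] | yes | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(h_b^{-1}(\epsilon)\epsilon^{-3})$ |
| Theorem 1, $\bar L<\infty$ | yes | $\tilde{\mathcal O}(\epsilon^{-3})$ | $\tilde{\mathcal O}(\eta_{\rm av}\epsilon^{-3})$ |

**(i)** We give one method for the smooth and nonsmooth regimes that succeeds with high probability whenever its base parameter is at least $\eta_{\rm av}$ (Theorem 1). It uses neither $h_b$ nor the assumption of [12] on differences between consecutive bias levels.

**(ii)** If some valid $h_b$ is known, the method needs no estimate of $\eta_{\rm av}$ and stops by itself. The factor $h_b^{-1}$ then multiplies only $\epsilon^{-2}$ (Corollary 1). For analytic objectives and power-law bias, this gives a polynomial improvement over [12] (Corollary 2).

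**(iii)** We prove that the dependence on $\eta_{\rm av}$ is optimal up to logarithmic factors. Methods that never decrease $\eta$, including AB-VSG, cannot attain it (Theorem 2).

If $h_b^{-1}(\epsilon)$ is really needed at every objective value, our bound offers no gain and is weaker than that of [12] by logarithmic losses.

## 2 Preliminaries and notations

***Notation.*** The norm is Euclidean, $u_+=\max\{u,0\}$, and $\nabla f^\eta(x)=\mathbb E_\xi[\nabla f^\eta_\xi(x)]$. We do not require $\nabla f^\eta$ to be a gradient field. If a nonincreasing bias bound $h_b$ is available, $h_b^{-1}(s)$ is the least $\eta$ with $h_b(\eta)\le s$. The symbol $\tilde{\mathcal O}$ suppresses logarithmic factors.

### 2.1 Assumptions

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}r$. The initial point satisfies $\Psi(x_1)-\inf\Psi\le\Delta$, where $\Delta>0$.

**Assumption 2.** For all $\eta$ and $x\in\operatorname{dom}r$, we have $\mathbb E\|\nabla f^\eta_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

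**Assumption 3.** For some $\bar L\in[L,\infty]$, all $\eta$ and all $x\ne y$ in $\operatorname{dom}r$,
$$\mathbb E\|\nabla f^\eta_\xi(x)-\nabla f^\eta_\xi(y)\|^2\le\bar L^2\|x-y\|^2.$$

Assumption 2 follows from the bias and variance bounds of [12] after adding $h_b^2(1)$ to their $\sigma^2$. Assumption 3 is vacuous if $\bar L=\infty$. The constants $L,\bar L,\sigma,\Delta$ are known. We take $0<\epsilon\le\sigma$ and write $B_\epsilon=\sigma^2/\epsilon^2$.

### 2.2 Stationarity and the average control parameter

Let $\omega:\mathbb R^d\to\mathbb R$ be continuously differentiable and 1-strongly convex, with Bregman distance $D_\omega$.

**Definition 1 (Stationarity measure).** Let
$$P(x,g)=\operatorname*{argmin}_y\{\langle g,y\rangle+r(y)+LD_\omega(y,x)\},\qquad G(x,g)=L\|P(x,g)-x\|,$$
and $G(x)=G(x,\nabla f(x))$.

In the *smooth regime*, where $r=0$ and $\omega=\frac12\|\cdot\|^2$, we have $G(x)=\|\nabla f(x)\|$. In general, the optimality conditions of the proximal problem give the standard inequalities [6]
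$$\langle g,P(x,g)-x\rangle+r(P(x,g))-r(x)\le-\frac{G(x,g)^2}{L},\qquad |G(x,g)-G(x,g')|\le\|g-g'\|.\tag{2}$$

Set
$$\kappa=\frac{\epsilon^2}{2L},\qquad m=\max\Big\{1,\Big\lceil\frac{L\sigma}{\bar L\epsilon}\Big\rceil\Big\},\qquad w=m\kappa,\qquad K=\Big\lfloor\frac\Delta w\Big\rfloor+1,$$
$$J=\lceil\log_2(50K\log(3K))\rceil,\qquad\gamma=\frac1{80(J+1)}.$$
Then $KB_\epsilon$ has the order of the optimal unbiased sample complexity:
$$KB_\epsilon\asymp\frac{\sigma^2}{\epsilon^2}+\Delta\min\Big\{\frac{\bar L\sigma}{\epsilon^3},\frac{L\sigma^2}{\epsilon^4}\Big\}.\tag{3}$$

The *depth* of $x$ is $z(x)=(\Psi(x_1)-\Psi(x))/w$, which is always less than $K$. For $k=0,\dots,K-1$, *slab* $k$ is the set of points with $z(x)\in[k,k+1)$.

**Definition 2 (Average control parameter).** The parameter $\eta$ is *adequate* at $x$ if
$$\|\nabla f^\eta(x)-\nabla f(x)\|\le\gamma\max\{\epsilon,G(x)\}.$$
Let $\eta_k^*$ be the least positive integer such that every $\eta\ge\eta_k^*$ is adequate throughout slab $k$, or $\infty$ if there is none. Define
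$$\eta_{\rm av}=\frac1K\sum_{k=0}^{K-1}\eta_k^*.$$

This quantity depends only on the true bias on the initial sublevel set. Every valid $h_b$ gives $\eta_{\rm av}\le h_b^{-1}(\gamma\epsilon)$. For power-law or exponential decay, the right-hand side is $\tilde{\mathcal O}(h_b^{-1}(\epsilon))$.

## 3 Smooth and nonsmooth regimes with unknown local bias

Fix a failure probability $\delta\in(0,1)$, and set
$$N=m2^{J+1},\qquad I=\lfloor\log_2(4\sigma/\epsilon)\rfloor,\qquad\delta'=\frac{\delta}{N^2(I+3)},\qquad A=3\gamma^{-2}\log(2/\delta').$$

We use the geometric median-of-means estimator [14]. Suppose $\mathbb E\|X-\mathbb EX\|^2\le v^2$ with $v$ known. From $\mathcal O((1+v^2/a^2)\log(2/\delta'))$ independent copies of $X$, it returns a vector within distance $a$ of $\mathbb EX$ with probability at least $1-\delta'$. We denote it by $\operatorname{Mean}(X,a)$. Each use draws fresh samples.

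### 3.1 Drafting a path

A *step* from $y$ with a vector $g$ satisfying $G(y,g)>\epsilon$ moves to a point $y^+$ of the segment $[y,P(y,g)]$ such that
$$\langle g,y^+-y\rangle+r(y^+)-r(y)=-\kappa.\tag{4}$$
In the smooth regime, $y^+=y-\kappa g/\|g\|^2$. In general, (4) is a scalar equation that needs no oracle calls.

A *path* of length $n$ is a sequence of steps $y_0\to\dots\to y_n$, stored with its vectors $g_0,\dots,g_{n-1}$. Define its relative errors and their partial sums by
$$e_\tau=\frac{\|g_\tau-\nabla f(y_\tau)\|}{G(y_\tau,g_\tau)},\qquad S(t)=\sum_{\tau<t}e_\tau.$$
The path is *$\theta$-accurate* if $S(t)\le\theta t$ for all $t\le n$. Prefixes and concatenations of $\theta$-accurate paths are $\theta$-accurate.

Because every step predicts the same decrease, the length of an accurate path determines its gain in depth up to a constant factor.

**Lemma 1.** *A step always exists and has length at most $\epsilon/(2L)$. Along a $\frac14$-accurate path,*
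$$\frac t{2m}\le z(y_t)-z(y_0)\le\frac{3t}{2m}.\tag{5}$$

> **Algorithm 1.** $\operatorname{Draft}(x,\eta)$
>
> Set $y_0=x$ and $a=\gamma\epsilon/(1+\lceil\log_2m\rceil)$. For $t=0,\dots,m-1$:
>
> 1. If $t=0$, set $g_0=\operatorname{Mean}(\nabla f^\eta_\xi(y_0),a)$. Otherwise, obtain $t'$ from $t$ by clearing its lowest nonzero binary digit, and set
> $$g_t=g_{t'}+\operatorname{Mean}\big(\nabla f^\eta_\xi(y_t)-\nabla f^\eta_\xi(y_{t'}),a\big).$$
> 2. If $G(y_t,g_t)\le\epsilon$, return the path ending at $y_t$.
> 3. Step from $y_t$ with $g_t$ to obtain $y_{t+1}$.
>
> Return the path ending at $y_m$.

### 3.2 Auditing a path

An audit estimates all partial sums $S(t)$ at nearly the cost of one gradient estimate. It exploits the fact that large errors, which matter even when rare, can be recognized from few samples.

Consider a path of length $n\le N$ and an auditing parameter $\eta$. For $0\le\tau<n$ and $0\le i\le I$, draw independent Bernoulli variables $X_{\tau i}$ with means
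$$p_{\tau i}=\min\{1,A2^i/(\tau+1)\}.$$
Whenever $X_{\tau i}=1$, compute
$$\hat e_{\tau i}=\frac{\|\operatorname{Mean}(\nabla f^\eta_\xi(y_\tau),2^i\gamma\epsilon)-g_\tau\|}{G(y_\tau,g_\tau)}.$$
With $\phi_i(u)=\min\{(u+1-2^i)_+,2^i\}$, the audit reports
$$\hat S(t)=\sum_{\tau<t}\sum_{i=0}^I\frac{X_{\tau i}}{p_{\tau i}}\phi_i(\hat e_{\tau i}),\qquad t=1,\dots,n.$$

### 3.3 Audited variance-reduced stochastic gradient method

The method takes a base parameter $\bar\eta\in\mathbb N_+$. Let $\theta_j=20\gamma(j+1)$, so that $\theta_J=\frac14$.

> **Algorithm 2.** Audited variance-reduced stochastic gradient (Au-VSG)
>
> Output the endpoint $\hat x$ of $\operatorname{Run}(J,x_1)$. The procedure $\operatorname{Run}(j,x)$ uses $\eta=2^j\bar\eta$ and proceeds as follows.
>
> 1. Start with the path $\operatorname{Draft}(x,\eta)$. If $j=0$ or its length is less than $m$, return it.
> 2. Append $\operatorname{Run}(j-1,\cdot)$, started at the current endpoint.
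> 3. At the new endpoint $y$, compute $g=\operatorname{Mean}(\nabla f^\eta_\xi(y),\gamma\epsilon)$. If $G(y,g)>(1+\theta_j-10\gamma)\epsilon$, append $\operatorname{Run}(j-1,y)$.
> 4. Audit the whole path with parameter $\eta$. If $\hat S(t)>(\theta_j-10\gamma)t$ for some $t$, take the smallest such $t$ and keep only the first $t-1$ steps.
> 5. Return the path.

There are at most $2^{J-j}$ calls at level $j$, and every path has length less than $N$.

**Lemma 2.** *Let $\ell=\log(3K\sigma/(\epsilon\delta))$. Excluding its recursive calls, each call of $\operatorname{Run}$ makes $\mathcal O(\ell^7B_\epsilon)$ evaluations in conditional expectation. With probability at least $1-\delta$, the following hold throughout Algorithm 2.*

*(a) Every $g_t$ in a draft, and every $g$ in Step 3, is within $\gamma\epsilon$ of $\nabla f^\eta$ at the corresponding point, for the $\eta$ used to compute it.*

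*(b) In every audit and for every $t$, if the auditing parameter is adequate at $y_0,\dots,y_{t-1}$, then*
$$|\hat S(t)-S(t)|\le7\gamma(t+S(t)).$$

The next lemma is the core of the analysis. Let $Z_j$ be the union of the intervals $[k,k+1)$ with $\eta_k^*>2^j\bar\eta$. These are the depths at which level $j$ may be wrong. Define
$$\rho_j(z)=\operatorname{dist}(z,Z_j),\qquad H_j(x)=\Big\lceil\tfrac23m\,\rho_j(z(x))\Big\rceil,$$
both infinite if $Z_j$ is empty. The *horizon* $H_j(x)$ counts the steps from $x$ over which level $j$ can be trusted. We measure progress by the measure on $[0,K]$ given by
$$\mu(dz)=\Big(1+\sum_{j=1}^J\frac{2^j}{1+\rho_{j-1}(z)}\Big)dz.$$
The algorithm knows none of these objects.

**Lemma 3.** *On the event of Lemma 2, suppose a call $\operatorname{Run}(j,x)$ with $z(x)\ge0$ returns a path of length $n$ ending at $y_n$.*

*(a) Its first $\min\{n,H_j(x)\}$ steps form a $\theta_j$-accurate path.*

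*(b) If $n<H_j(x)$, then*
$$G(y_n)\le(1+\theta_j)\epsilon\qquad\text{or}\qquad\mu([z(x),z(y_n)])\ge2^j/6.$$

A call may discard most of the work of its descendants. This happens only near a depth at which the level below may be wrong, and $\mu$ gives such depths enough weight to pay for the loss.

**Theorem 1.** *Under Assumptions 1–3, the expected sample complexity and expected $\eta B$-complexity of Algorithm 2 are, respectively,*
$$\mathcal O(\ell^8KB_\epsilon)\qquad\text{and}\qquad\mathcal O(\ell^9\,\bar\eta\,KB_\epsilon),$$
*with universal constants. If $\bar\eta\ge\eta_{\rm av}$, then with probability at least $1-\delta$,*
$$G(\hat x)\le\tfrac54\epsilon\qquad\text{and}\qquad\Psi(\hat x)\le\Psi(x_1).$$

By (3), the choice $\bar\eta=\lceil\eta_{\rm av}\rceil$ gives the entries of Table 1.

**Remark 1.** In the smooth regime, Lemma 1 implies that $\|\nabla f(\hat x)\|\le\sqrt{2L\Delta}+N\epsilon/2\le N\epsilon$ on every run. Taking $\delta=N^{-2}$ therefore gives $\mathbb E\|\nabla f(\hat x)\|^2\le3\epsilon^2$, the type of guarantee used in [12].

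If $\eta_{\rm av}$ is unknown, one can double $\bar\eta$, since Theorem 1 applies to every run with $\bar\eta\ge\eta_{\rm av}$. Any valid bias bound supplies a stopping rule.

**Corollary 1.** *Suppose a bound $\|\nabla f^\eta(x)-\nabla f(x)\|\le h_b(\eta)$ with $h_b\downarrow0$ is known. For $i=0,1,\dots$, run Algorithm 2 from $x_1$ with $\bar\eta=2^i$. Then compute an estimate $g$ of $\nabla f^\eta(\hat x)$ to accuracy $\epsilon/8$, with $\eta=h_b^{-1}(\epsilon/8)$, and stop if $G(\hat x,g)\le\frac32\epsilon$. Allow failure probability $\delta/(4(i+1)^2)$ for each run and each check.*

*With probability at least $1-\delta$, the procedure stops by run $i^*=\lceil\log_2\eta_{\rm av}\rceil$ and returns a point with $G(\hat x)\le2\epsilon$. The expected $\eta B$-complexity of the runs and checks up to $i^*$ is*
$$\tilde{\mathcal O}\big(\eta_{\rm av}KB_\epsilon+h_b^{-1}(\epsilon/8)B_\epsilon\big),$$
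*where the logarithmic factors include $\log(2\eta_{\rm av})$.*

**Corollary 2.** *In the smooth regime, fix a real-analytic $f$ whose initial sublevel set is bounded, and let $h_b(\eta)=c_b\eta^{-1/p}$ with $p>0$. As $\epsilon\to0$, we have $\eta_{\rm av}=\tilde{\mathcal O}(1+\epsilon^{1-p})$. The cost in Corollary 1 is therefore*
$$\tilde{\mathcal O}(\epsilon^{-3}+\epsilon^{-2-p})\ \text{ if }\bar L<\infty,\qquad\tilde{\mathcal O}(\epsilon^{-4}+\epsilon^{-3-p})\ \text{ if }\bar L=\infty,$$
*with constants depending on $f$ and the problem parameters.*

The corresponding bounds of [12] are $\mathcal O(\epsilon^{-3-p})$ and $\mathcal O(\epsilon^{-4-p})$.

## 4 Lower bound in the smooth regime

We allow any randomized algorithm of the following form. Samples $\xi^1,\xi^2,\dots$ are drawn independently and are not shown to the algorithm. At each move, it either returns a point or chooses $(x,\eta,n)$ and receives $\nabla f^\eta_{\xi^n}(x)$ at cost $\eta$. Samples may thus be reused adaptively, at any points and parameters.

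**Theorem 2.** *There are a universal constant $c>0$ and a universal integer $C_0$ with the following property. Let $\epsilon\le c\sigma$, let $\bar\eta_1,\dots,\bar\eta_M$ be any positive integers, and set $\Delta=C_0Mw$. Consider the smooth instances, in all dimensions, that satisfy Assumptions 1–3 and for which $\nabla f^\eta(x)\ne\nabla f(x)$ is possible only if*
$$z(x)\in[C_0(i-1),C_0i)\quad\text{and}\quad\eta<\bar\eta_i\qquad\text{for some }i.\tag{6}$$
*Suppose an algorithm, which may know the $\bar\eta_i$, returns a point with $\|\nabla f(\hat x)\|\le2\epsilon$ with probability at least $3/4$ on each such instance. Then, on one of them, its expected $\eta B$-complexity is at least*
$$cB_\epsilon\sum_{i=1}^M\bar\eta_i.$$
*If the algorithm never decreases $\eta$, the bound holds with $\bar\eta_i$ replaced by $\max_{l\le i}\bar\eta_l$.*

These instances have $K=C_0M+1$ and $\eta_{\rm av}\le M^{-1}\sum_i\bar\eta_i$. Theorem 1 is therefore optimal up to logarithmic factors for every arrangement of the bias over blocks of $C_0$ slabs.

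**Remark 2.** Take $\bar\eta_1=M$ and $\bar\eta_i=1$ for $i>1$. Algorithm 2 with $\bar\eta=2$ costs $\tilde{\mathcal O}(MB_\epsilon)$, whereas every method with nondecreasing $\eta$ costs $\Omega(M^2B_\epsilon)$. For problem constants of order one, $M\asymp\epsilon^{-1}$ if $\bar L<\infty$, and $M\asymp\epsilon^{-2}$ otherwise.

## 5 Concluding remarks

Up to logarithmic factors, the $\eta B$-complexity is the unbiased sample complexity times the average required control parameter. Knowing which objective values need an expensive oracle can save at most those factors.

We have not optimized the logarithms, and we do not know whether they, or the logarithm in $\gamma$, can be removed. The method also stores its path, and we have not tested it numerically.

## Appendix A. Proofs of the upper bound

### A.1 Proofs for drafts and audits

***Proof of Lemma 1.*** Write $\hat G=G(y,g)>\epsilon$ and $y^+=y+\lambda(P(y,g)-y)$. The left-hand side of (4) is continuous in $\lambda\in[0,1]$, since a closed convex function is continuous on segments of its domain. It vanishes at $\lambda=0$. By convexity and (2), it is at most $-\lambda\hat G^2/L$. Hence (4) has a solution, and every solution satisfies $\lambda\le\kappa L/\hat G^2$. It follows that
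$$\|y^+-y\|\le\kappa/\hat G\le\epsilon/(2L).$$
By smoothness and (4),
$$|\Psi(y^+)-\Psi(y)+\kappa|\le\|g-\nabla f(y)\|\frac\kappa{\hat G}+\frac L2\Big(\frac\epsilon{2L}\Big)^2=\kappa\Big(\frac{\|g-\nabla f(y)\|}{\hat G}+\frac14\Big).$$
Summing along a $\frac14$-accurate path gives $|\Psi(y_t)-\Psi(y_0)+\kappa t|\le\kappa t/2$. Dividing by $w=m\kappa$ proves (5). ∎

***Proof of Lemma 2.*** We have $m\le2\sigma/\epsilon$, and each of $\gamma^{-1}$, $\log N$ and $\log(2/\delta')$ is $\mathcal O(\ell)$.

*Cost.* In a draft, the first estimate has variance bound $\sigma^2$. By Lemma 1, the difference at time $t$ has variance at most $(t-t')^2\bar L^2\epsilon^2/L^2$. At most $(m-1)/2^i$ indices have $t-t'=2^i$, so
$$\sum_{t=1}^{m-1}(t-t')^2\le2(m-1)^2.$$
The variance bounds of the differences thus sum to at most $2\sigma^2$; there are none if $m=1$. Since $a^{-2}=\mathcal O(\ell^4\epsilon^{-2})$, the draft and Step 3 use $\mathcal O(\ell^5B_\epsilon)$ evaluations.

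In an audit, the expected number of estimates with index $i$ is at most $A2^i(1+\log N)=\mathcal O(\ell^42^i)$. Each uses $\mathcal O(\ell(1+\ell^24^{-i}B_\epsilon))$ evaluations. Since $2^I\le4B_\epsilon$, the total is $\mathcal O(\ell^7B_\epsilon)$.

*The good event.* For the analysis, draw all the $\hat e_{\tau i}$ of an audit before the $X_{\tau i}$, including those that will not be used. Put
$$\tilde e_\tau=\sum_{i=0}^I\phi_i(\hat e_{\tau i}),\qquad\tilde S(t)=\sum_{\tau<t}\tilde e_\tau.$$
Conditionally on these values and on the past, $\hat S(t)$ is a sum of independent terms with total mean $\tilde S(t)$. Terms with $p_{\tau i}=1$ are constant, and the others lie in $[0,t/A]$. The variance is therefore at most $t\tilde S(t)/A$. By Bernstein's inequality,
$$|\hat S(t)-\tilde S(t)|\le\gamma(t+\tilde S(t))\tag{7}$$
fails with probability at most $2\exp(-A\gamma^2/3)=\delta'$.

One call involves at most $m+1+N(I+1)$ uses of $\operatorname{Mean}$ and at most $N$ inequalities (7). This makes at most $N(I+3)$ events, each with conditional failure probability at most $\delta'$. There are at most $N$ calls. With probability at least $1-\delta$, therefore, every estimate has its prescribed accuracy and (7) always holds. We work on this event.

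*Part (a).* Each $g_t$ is a telescoping sum of at most $1+\lceil\log_2m\rceil$ estimates of accuracy $a$. The claim for Step 3 is immediate.

*Part (b).* Let $e_\tau^\eta=\|\nabla f^\eta(y_\tau)-g_\tau\|/G(y_\tau,g_\tau)$, where $\eta$ is the auditing parameter. By (2), $G(y_\tau)\le(1+e_\tau)G(y_\tau,g_\tau)$. Adequacy and $G(y_\tau,g_\tau)>\epsilon$ then give
$$|e_\tau^\eta-e_\tau|\le\gamma(1+e_\tau).\tag{8}$$

Assumption 2 bounds every bias by $\sigma$. Together with part (a), this gives $e_\tau^\eta\le3\sigma/\epsilon\le2^{I+1}-1$. Hence $\sum_i\phi_i(e_\tau^\eta)=e_\tau^\eta$.

Each $\phi_i$ is 1-Lipschitz, and $|\hat e_{\tau i}-e_\tau^\eta|\le2^i\gamma$. If $2^i\ge2(1+e_\tau^\eta)$, both $\phi_i(\hat e_{\tau i})$ and $\phi_i(e_\tau^\eta)$ vanish. Summing over the remaining indices gives
$$|\tilde e_\tau-e_\tau^\eta|\le4\gamma(1+e_\tau^\eta).\tag{9}$$
By (7)–(9),
$$(1-\gamma)^2(1-4\gamma)\le\frac{t+\hat S(t)}{t+S(t)}\le(1+\gamma)^2(1+4\gamma).$$
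Both bounds are within $7\gamma$ of 1, because $\gamma\le1/80$. ∎

### A.2 Proofs for the Au-VSG method

***Proof of Lemma 3.*** We first record three facts.

**(F1)** Consider a $\frac14$-accurate path from a point $x$ with $z(x)\ge0$. Then $z(y_t)\ge0$ and $H_j(y_t)\ge H_j(x)-t$. Moreover, $2^j\bar\eta$ is adequate at $y_t$ whenever $t<H_j(x)$.

The first two claims follow from (5) and the 1-Lipschitz property of distances. For the third, $t<H_j(x)$ implies $3t/(2m)<\rho_j(z(x))$, so $z(y_t)\notin Z_j$. We also note that $H_j\ge H_{j-1}$, since $Z_j\subseteq Z_{j-1}$.

**(F2)** If $\eta$ is adequate at $y$ and $\|g-\nabla f^\eta(y)\|\le\gamma\epsilon$, then
$$\|g-\nabla f(y)\|\le2\gamma\max\{\epsilon,G(y)\},\qquad\|g-\nabla f(y)\|\le3\gamma\max\{\epsilon,G(y,g)\}.$$
The first inequality is immediate. The second follows by inserting $G(y)\le G(y,g)+\|g-\nabla f(y)\|$ and rearranging.

**(F3)** Suppose that, in an audit at level $j$, the parameter is adequate at $y_0,\dots,y_{t-1}$. Then
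$$S(t)\le\theta_{j-1}t\ \Longrightarrow\ \hat S(t)\le(\theta_j-10\gamma)t\ \Longrightarrow\ S(t)\le\theta_jt.$$
This follows from Lemma 2(b), since $\theta_j\le\frac14$ and $\frac54\cdot\frac{7\gamma}{1-7\gamma}\le10\gamma$.

We now argue by induction on $j$. Horizons without an argument are evaluated at $x$.

*The draft.* By (F1), (F2) and induction on $t$, every draft step with index $t<H_j$ has $e_t\le3\gamma$. This proves (a) if the call returns in Step 1. Suppose in addition that $n<H_j$. If the draft stopped early, its parameter is adequate at $y_n$, and (F2) gives $G(y_n)\le(1+3\gamma)\epsilon$. Otherwise $j=0$ and $n=m$. Then (5) gives a gain in depth, and hence a $\mu$-mass, of at least $1/2$. So (b) holds too.

From now on, $j\ge1$ and the draft has length $m$. Let $n'\ge m$ be the length of the path before the audit.

*Part (a).* Let $1\le t\le\min\{n,H_j\}$, and suppose the first $t-1$ steps are $\theta_j$-accurate. By (F1), the auditing parameter is adequate at $y_0,\dots,y_{t-1}$. The audit passed at $t$, so (F3) gives $S(t)\le\theta_jt$. Induction on $t$ proves (a).

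*Part (b).* Assume $n<H_j$, and put $h=\max\{m,H_{j-1}\}$. We claim that
$$\text{the first }\min\{n',h,H_j\}\text{ steps of the uncut path are }\theta_{j-1}\text{-accurate}.\tag{10}$$
If $H_{j-1}\le m$, these steps belong to the draft, and the claim is already proved. Otherwise the whole draft is $\theta_{j-1}$-accurate. Consider a recursive call that starts after a $\theta_{j-1}$-accurate prefix of length $t<H_{j-1}$. By (F1), it starts at nonnegative depth with horizon at least $H_{j-1}-t$. By part (a) at level $j-1$, it extends the accurate prefix to its own end or to total length $H_{j-1}$. Applying this to the recursive calls in order proves (10).

Next, a cut can occur only if $n\ge h$. Indeed, if $n<n'$ and $n<h$, then $n+1\le\min\{n',h,H_j\}$. By (10), (F1) and (F3), the audit passes at $t=n+1$, which is a contradiction.

*Case 1: $n\ge h$.* Let $\rho=\rho_{j-1}(z(x))$, which is finite in this case. By (a) and (5),
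$$z(y_n)-z(x)\ge\frac h{2m}\ge\max\Big\{\frac12,\frac\rho3\Big\}\ge\frac{1+\rho}5.$$
On the interval $[z(x),z(x)+(1+\rho)/5]$, we have $1+\rho_{j-1}(z)\le\frac65(1+\rho)$. Its $\mu$-mass is therefore at least $2^j/6$.

*Case 2: $n<h$.* No cut occurs, so $m\le n=n'<h=H_{j-1}$. By (10) and (F1), each recursive call starts at nonnegative depth and ends before its own horizon. Thus (b) at level $j-1$ applies to it. Also, $2^j\bar\eta$ is adequate at the point $y$ tested in Step 3.

If no second call is made, then $y_n=y$, and (F2) gives
$$G(y)\le(1+3\gamma)(1+\theta_j-10\gamma)\epsilon\le(1+\theta_j)\epsilon.$$
If a second call is made, then $G(y)>(1+\theta_{j-1})\epsilon$. Otherwise (F2) would give
$$G(y,g)\le(1+2\gamma)(1+\theta_{j-1})\epsilon\le(1+\theta_j-10\gamma)\epsilon.$$
The first call therefore covers mass at least $2^{j-1}/6$. The second either ends with $G(y_n)\le(1+\theta_{j-1})\epsilon$ or covers mass at least $2^{j-1}/6$. The two depth intervals are adjacent, so their masses add. This proves (b). ∎

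***Proof of Theorem 1.*** Level $j$ has at most $2^{J-j}$ calls and uses the parameter $2^j\bar\eta$. By Lemma 2, the expected complexities are $\mathcal O(2^J\ell^7B_\epsilon)$ and $\mathcal O((J+1)2^J\bar\eta\ell^7B_\epsilon)$. The stated bounds follow from $2^J=\mathcal O(K\ell)$.

Now let $\bar\eta\ge\eta_{\rm av}$. For each $k$,
$$\int_0^K\frac{dz}{1+\operatorname{dist}(z,[k,k+1))}\le1+2\log K,\qquad\sum_{j\ge1:\ 2^{j-1}\bar\eta<\eta_k^*}2^j\le\frac{4\eta_k^*}{\bar\eta}.$$
The function $1/(1+\rho_{j-1})$ is at most the sum of these integrands over the intervals that make up $Z_{j-1}$. Hence
$$\mu([0,K])\le K+4(1+2\log K)\sum_k\frac{\eta_k^*}{\bar\eta}\le8K\log(3K)<\frac{2^J}6.$$
Moreover, $\eta_k^*\le K\bar\eta\le2^J\bar\eta$ for every $k$, so $H_J(x_1)=\infty$.

Apply Lemma 3 to $\operatorname{Run}(J,x_1)$. The second alternative in (b) is impossible, so $G(\hat x)\le(1+\theta_J)\epsilon=\frac54\epsilon$. Part (a) and (5) give $\Psi(\hat x)\le\Psi(x_1)$. ∎

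***Proof of Corollary 1.*** The failure probabilities sum to at most $\delta$. An accurate check has $\|g-\nabla f(\hat x)\|\le\epsilon/4$. By (2), it accepts only points with $G\le\frac74\epsilon$, and it accepts every point with $G\le\frac54\epsilon$.

The quantity $\eta_{\rm av}$ depends on neither $\delta$ nor $\bar\eta$, so Theorem 1 applies to run $i^*$. Finally, $\sum_{i\le i^*}2^i\le4\eta_{\rm av}$, and there are at most $i^*+1$ checks up to that run. ∎

***Proof of Corollary 2.*** By the Łojasiewicz inequality [13], every point $\bar x$ has a neighborhood on which $\|\nabla f(x)\|\ge c|f(x)-f(\bar x)|^\vartheta$, for some $c>0$ and $\vartheta\in(0,1)$. After shrinking the neighborhood, the same holds with exponent 1. A finite cover of the compact initial sublevel set gives a finite set $V$ of its values and $c'>0$ such that
$$\|\nabla f(x)\|\ge c'\operatorname{dist}(f(x),V)$$
on that set.

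Let $u$ be any number in the range of values defining slab $k$. Since $w=\mathcal O(\epsilon)$, every $x$ in the slab satisfies $\max\{\epsilon,G(x)\}\ge c''\max\{\epsilon,\operatorname{dist}(u,V)\}$. Therefore
$$\eta_k^*\le1+C\gamma^{-p}\max\{\epsilon,\operatorname{dist}(u,V)\}^{-p}.$$
Average over the values of all slabs, whose total range has length $Kw\in[\Delta,\Delta+w]$. This gives
$$\eta_{\rm av}\le1+\frac{2C|V|\gamma^{-p}}\Delta\int_0^{\Delta+w}\max\{\epsilon,v\}^{-p}\,dv=\tilde{\mathcal O}(1+\epsilon^{1-p}).$$
The cost bounds follow from (3) and Corollary 1. ∎

## Appendix B. Proofs of the lower bound

### B.1 The hard function

Let $\zeta$ be a fixed smooth nonincreasing function equal to 1 on $(-\infty,2]$ and to 0 on $[3,\infty)$. Define $a,b:\mathbb R\to\mathbb R$ by $a(10)=b(10)=0$ and the following derivatives, interpolated linearly on the omitted intervals:
$$a'(t)=\begin{cases}t+1,&t\le-1,\\0,&-1\le t\le1,\\-1,&2\le t\le9,\\0,&t\ge10,\end{cases}\qquad b'(t)=\begin{cases}0,&t\le-3,\\-1/2,&-2\le t\le2,\\1/2,&4\le t\le8,\\0,&t\ge9.\end{cases}$$
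Then $a=8$ on $[-1,1]$. The function $b$ is negative on $(-3,9)$ and zero elsewhere. Also $a+b\ge0$, and $a'+b'\le-\frac12$ on $(-\infty,9]$.

For $t\in\mathbb R^T$, let
$$\Theta_k(t)=\zeta\Big(3\sum_{l<k}(10-t_l)_+^2\Big),\qquad\Xi_k(t)=\zeta\Big(3\sum_{l>k}(t_l-1)_+^2\Big),\qquad Q_k(t)=\Theta_k(t)b(t_k).$$
The term $Q_k$, called *link $k$*, tilts the plateau of $a(t_k)$ once the earlier coordinates have descended.

Let $U=[u_1,\dots,u_T]\in\mathbb R^{d\times T}$ have orthonormal columns. Put
$$R=20\sqrt T,\qquad\chi(x)=\zeta(\|x\|/R)\,x,\qquad t=U^\top\chi(x).$$
For universal constants $\lambda,\Gamma\ge1$ chosen below, define
$$\Pi(x)=\frac12\sum_k(-1-t_k)_+^2+\frac\lambda2(\|x\|-R)_+^2,\qquad\psi(x)=\zeta(\Pi(x)/\Gamma),$$
$$F(x)=\sum_ka(t_k)+\frac\lambda2(\|x\|-R)_+^2+\psi(x)\sum_kQ_k(t),\qquad q_k(x)=\psi(x)\,\Xi_k(t)\,Q_k(t).$$

**Lemma 4.** *There are universal $\lambda,\Gamma,C_1,C_2\ge1$ such that the following hold.*

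*(a) $F\ge0$ and $F(0)\le8T$. The gradients of $F$ and $q_k$ are $C_1$-Lipschitz, and $\|\nabla q_k\|\le C_1$. At each point, at most one $\nabla q_k$ is nonzero.*

*(b) If $t_T\le9$, then $\|\nabla F(x)\|\ge1/4$.*

*(c) If $\nabla q_k(x)\ne0$, then $|F(0)-F(x)-8k|\le C_2$.*

*Proof.* (a) Nonnegativity follows from $a+b\ge0$ and $b\le0$. Also $F(0)=8T+b(0)$.

If $v\ge0$ has a $C$-Lipschitz gradient, then $\|\nabla v\|^2\le2Cv$. Hence $\zeta(v/\Gamma)$ has gradient of size $\mathcal O(\sqrt{C/\Gamma})$, with Lipschitz constant $\mathcal O(C/\Gamma)$. In particular, $\Theta_k$, $\Xi_k$ and $Q_k$ are bounded and have bounded Lipschitz gradients, uniformly in $T$.

The map $\chi$ has norm at most $3R$, and its Jacobian is bounded and $\mathcal O(1/R)$-Lipschitz. The separable sums in $F$ and $\Pi$ have 1-Lipschitz gradients in $t$ that vanish at 0. Their compositions with $U^\top\chi$ therefore have $\mathcal O(1)$-Lipschitz gradients. The radial term has a $\lambda$-Lipschitz gradient. So the preceding paragraph also applies to $\psi$.

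A differentiable function of constant sign has zero gradient wherever it vanishes. Thus, if any of $Q_k$, $\nabla Q_k$, $\nabla q_k$ is nonzero, then $\Theta_k>0$ and $b(t_k)<0$. This forces $k$ to be the first index with $t_k\le9$, so at most one link is active at any point. The sum $\sum_kQ_k$ is then bounded and has a bounded Lipschitz gradient, uniformly in $T$. The product rule completes (a).

(b) For a constant $\beta\in[0,1]$, put
$$h_\beta(t)=\sum_ka(t_k)+\beta\sum_kQ_k(t),\qquad F_\beta(x)=h_\beta(t)+\frac\lambda2(\|x\|-R)_+^2.$$
Each $\Theta_l$ is nondecreasing in every coordinate, and $b\le0$. Hence
$$\partial_kh_\beta\le a'(t_k)+\beta\Theta_kb'(t_k)\le-(-1-t_k)_+\le0.\tag{11}$$
Also $\partial_kh_\beta=0$ if $t_k\ge10$. It follows that $\langle\nabla h_\beta,t\rangle\ge-10\sqrt T\|\nabla h_\beta\|=-\frac R2\|\nabla h_\beta\|$.

Write $\nu=\lambda(\|x\|-R)_+$. For $\|x\|\le2R$, we have $t=U^\top x$, and so
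$$\|\nabla F_\beta\|^2\ge\|\nabla h_\beta\|^2+\nu^2-\nu\|\nabla h_\beta\|.$$
Together with (11), this gives
$$\|\nabla F_\beta\|^2\ge\tfrac12\big(\|\nabla h_\beta\|^2+\nu^2\big)\ge\Pi(x).\tag{12}$$
For $\|x\|>2R$, we have $\nu\ge\lambda R$, whereas the gradients of $h_\beta$ and $h_\beta\circ U^\top\chi$ are $\mathcal O(R)$. Fix $\lambda$ large enough that (12) holds there too.

If $\Pi(x)>2\Gamma$, apply (12) with $\beta=\psi(x)$. The remaining term of $\nabla F$ is $\nabla\psi\sum_kQ_k$, so
$$\|\nabla F(x)\|\ge\sqrt{2\Gamma}-\mathcal O(\Gamma^{-1/2}).$$
Fix $\Gamma$ so that the right-hand side is at least $1/4$.

If $\Pi(x)\le2\Gamma$, then $\nabla F(x)=\nabla F_1(x)$. Let $k$ be the first index with $t_k\le9$. If $\Theta_k=1$, then (11) gives $\partial_kh_1\le-1/2$. Otherwise $\sum_{l<k}(10-t_l)_+^2>2/3$, and (11) gives $\partial_lh_1\le-(10-t_l)_+$ for $l<k$. In both cases $\|\nabla h_1\|\ge1/2$, and (12) proves (b).

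(c) If $\nabla q_k(x)\ne0$, then $\psi$, $\Theta_k$ and $\Xi_k$ are positive and $t_k\in(-3,9)$. In particular, $\Pi(x)<3\Gamma$. Positivity of $\Theta_k$ gives $\sum_{l<k}a(t_l)<1/2$. Positivity of $\Xi_k$ gives $\sum_{l>k}(t_l-1)_+^2<1$, and for these indices
$$a(t_l)=8-\tfrac12(t_l-1)_+^2+\tfrac12(-1-t_l)_+^2.$$
Thus $F(x)=8(T-k)+\mathcal O(\Gamma)$, which proves (c). ∎

### B.2 Proof of Theorem 2

*The instance.* Fix integers $n_0>C_2/8$ and $\Lambda\ge162C_1$. Set
$$C_0=16n_0\Lambda,\qquad T=2n_0M,\qquad k_i=(2i-1)n_0,\qquad s=\frac{\Lambda w}{9\epsilon},\qquad p=\Big(\frac{9C_1\epsilon}\sigma\Big)^2.$$
For small enough $c$, we have $p\le1$. A sample $\xi$ consists of $M$ independent Bernoulli($p$) bits. Put $v_{k_i}=\mathbf 1\{\eta\ge\bar\eta_i\}\xi_i/p$, and $v_k=1$ for all other $k$. With $x_1=0$, define
$$f(x)=\Lambda wF(x/s),\qquad f^\eta_\xi(x)=f(x)+\Lambda w\sum_k(v_k-1)q_k(x/s).$$
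The oracle returns $\nabla f^\eta_\xi(x)$.

We verify the hypotheses using Lemma 4, the bound $\mathbb E(v_k-1)^2\le1/p$, and $w\ge\max\{\epsilon^2/(2L),\epsilon\sigma/(2\bar L)\}$.

- The initial gap is at most $8T\Lambda w=\Delta$. The Lipschitz constant of $\nabla f$ is at most $81C_1\epsilon^2/(\Lambda w)\le L$.
- At most one link is active at a point, so the mean squared error is at most $(9\epsilon C_1)^2/p=\sigma^2$.
- At most two links are active at a pair of points. The average smoothness constant is therefore at most $3C_1p^{-1/2}\cdot81\epsilon^2/(\Lambda w)=27\epsilon\sigma/(\Lambda w)\le\bar L$.
- Bias occurs only if $\eta<\bar\eta_i$ and $\nabla q_{k_i}(x/s)\ne0$ for some $i$. Then $|z(x)-C_0(i-\frac12)|\le\Lambda C_2<C_0/2$, which gives (6).

From now on, write $t=U^\top\chi(x/s)$. By Lemma 4(b),
$$t_T\le9\quad\Longrightarrow\quad\|\nabla f(x)\|\ge9\epsilon/4>2\epsilon.\tag{13}$$

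*A surrogate oracle.* Draw $U$ uniformly at random. The surrogate keeps a counter $k$, initially 1. On a query, it first increases the counter by one if $k\le T$ and $v_k\ne0$ for the requested parameter and sample. It then answers using the same construction, with all sums restricted to indices below the new counter. The answer depends only on the columns and bits belonging to those indices.

Call a query or output made with counter $k$ *blind* if $|t_l|<1$ for all $l\ge k$. Near a blind point, $a(t_l)$ is constant for $l\ge k$, and these coordinates contribute neither to $\Pi$ nor to any $\Xi$ factor. All $Q_l$ with $l>k$ vanish. Since $\Xi_k=1$, the total coefficient of $Q_k$ is proportional to $v_k$. So link $k$ either vanishes or is retained by the surrogate. The true and surrogate answers therefore agree at every blind query.

Let $W=p^{-1}\sum_i\bar\eta_i$, and run the algorithm against the surrogate. Condition on its internal randomness and on all samples. The event that a given move is made with counter $k$, and the point of that move on this event, are determined by $u_1,\dots,u_{k-1}$. Given these columns, each $u_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Since $\|\chi\|\le3R$, the conditional probability that $|t_l|\ge1$ is at most $9R^2/(d-T)$.

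By a union bound, for large enough $d$, the first $\lfloor W/16\rfloor+1$ moves are all blind with probability at least $3/4$.

*The cost of advancing the counter.* Call $i$ *cheap* if the counter leaves $k_i$ within the first $\lfloor1/(8p)\rfloor$ queries made at that counter value with $\eta\ge\bar\eta_i$. Condition on $U$, the internal randomness, and the bits of all earlier links. The queries that would be made if the counter stayed at $k_i$ are then determined. Each names a sample whose $i$th bit equals 1 with probability $p$. A union bound gives $\Pr(i\text{ is cheap})\le1/8$.

By Markov's inequality, with probability at least $3/4$, the cheap indices carry less than half of $\sum_i\bar\eta_i$. On this event, moving the counter past $T$ costs more than $W/16$.

*Conclusion.* Both events hold with probability at least $1/2$. On their intersection, a true run that stops at cost at most $W/16$ coincides with the surrogate run, since every query costs at least 1. Its output is blind and its counter is at most $T$, so it fails by (13).

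The algorithm fails with probability at most $1/4$. Its cost therefore exceeds $W/16$ with probability at least $1/4$. For some $U$, its expected cost is at least
$$\frac W{64}=\frac{B_\epsilon}{64(9C_1)^2}\sum_{i=1}^M\bar\eta_i.$$

Finally, suppose the algorithm never decreases $\eta$. While the two runs agree, every query counted at link $k_i$ has $\eta\ge\max_{l\le i}\bar\eta_l$, because the earlier links have been passed. Repeating the argument with these weights in $W$ proves the last statement. ∎
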